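\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Stochastic Submodular Probing with State-Dependent Costs:\\
A $2/5$-Approximation and a Tight Bicriteria Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns stochastic submodular maximization with state-dependent costs and rejections. Items have independent random states. Probing an item reveals its state, which fixes its cost and its contribution. A policy probes items in an order of its choice and keeps or rejects each one on the spot, within a budget $B$. Tang (2019) gave a $(1-1/\eu)/16$-approximation of the optimal adaptive policy. For every fixed $\epsilon>0$, we give a polynomial-time $(2/5-\epsilon)$-approximation. The ratio is $1/2-\epsilon$ if no cost exceeds $(1-\epsilon)B$. If the policy may spend $(1+\epsilon)B$, we obtain $1-1/\eu-\epsilon$ on all instances, and the constant $1-1/\eu$ is best possible.
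\end{abstract}

\section{Introduction}
We revisit the stochastic submodular probing problem of \citet{tang}. We are given a budget $B$ and items whose states are independent, with known distributions. The state of an item determines its cost and its contribution to a monotone submodular utility, and it stays hidden until the item is probed. A policy chooses which item to probe next, and keeps or rejects that item before going on. Only kept items are charged to the budget. Tang's main theorem gives a policy that earns $(1-1/\eu)/16\approx0.04$ times the utility of the optimal adaptive policy.

We raise this ratio to $2/5-\epsilon$, and to $1/2-\epsilon$ when no cost exceeds $(1-\epsilon)B$ (Theorem~\ref{thm:main}). With budget $(1+\epsilon)B$ we reach $1-1/\eu-\epsilon$, which matches the hardness of the deterministic problem (Theorem~\ref{thm:relaxed}). Neither result needs Tang's assumption that better states cost more. Our results have three limitations. We do not reach $1-1/\eu$ with the exact budget on all instances. The running time is polynomial for fixed $\epsilon$, but its dependence on $\epsilon$ is impractical. Finally, our policies choose the probing order, whereas Tang's policy also works under adversarial arrivals.

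\emph{Related works.} For a submodular utility with rejections and a hard budget, the best earlier ratios we know of come from online contention resolution. The knapsack scheme of \citet{fsz}, combined with continuous greedy, gives $\max_b(1-\eu^{-b})\frac{1-2b}{2-2b}<0.08$ for independently active elements. \citet{cl} obtain $1/17.5$ for multi-state items with fixed costs. For linear utilities, contention resolution gives $1/(3+\eu^{-2})\approx0.319$ \citep{jmz}, and $1/3$ if the order is reversed at random \citep{mms}. These results hold against a stronger benchmark than ours. \citet{fukunaga} and \citet{yang} treat state-dependent costs without rejections.

The work closest to Theorem~\ref{thm:relaxed} is that of \citet{ly}, who obtain ratio $1-\epsilon$ with budget $(1+\epsilon)B$ for linear utilities. Like them, we enumerate decision trees of constant size, an idea due to \citet{bgk} and generalized by \citet{flx}. With a submodular utility, however, the optimal policy depends on which items were kept and in which states, and this information does not have constant size. We therefore group histories by the shape of their future and show that the averages over each group form a feasible fractional solution. We also borrow several standard tools. The comparison with Poisson sampling comes from \citet{ccpv}, and fractional local optima from \citet{cvz}. The analysis behind the ratio $1/2$ is modeled on Greedy+Max \citep{yza}. The weights in Section~\ref{sec:relaxed} are those of \citet{fw} and \citet{zhang}.

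\section{Preliminaries and Problem Formulation}
\paragraph{Items and states.} There are $n$ items. Let $E_i$ be the finite set of item-state \emph{pairs} of item $i$, and let $E=\bigcup_iE_i$. Independently, each item $i$ realizes one pair $e\in E_i$, with probability $p_e>0$. Let $\Phi$ be the set of realized pairs. Pair $e$ costs $c_e\ge0$, and $c(U)=\sum_{e\in U}c_e$. We scale costs so that $B=1$.

\paragraph{Submodular functions.} The utility is a monotone submodular function $h:2^E\to\mathbb R_+$, given by a value oracle. This includes the lattice-submodular utilities of \citet{tang}. Subtracting a constant, we assume $h(\emptyset)=0$. Write $h(V\mid U)=h(U\cup V)-h(U)$.

For $\alpha\in\mathbb R_+^E$, let $R_\alpha$ contain each $e$ independently with probability $1-\exp(-\alpha_e)$, and put $H(\alpha)=\Ex h(R_\alpha)$. Then $\partial_eH(\alpha)=\Ex h(e\mid R_\alpha)$. This is nonincreasing in $\alpha$, so
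\begin{equation}\label{eq:concave}
\ip{\nabla H(\alpha)}{\alpha}\le H(\alpha).
\end{equation}
A \emph{draw} is a random set of at most one pair. Let $R$ be a union of independent draws whose marginal vectors sum to $\alpha$, and let $R'$ be another independent draw, with marginals $y$. Then
\begin{equation}\label{eq:poisson}
\Ex h(R\cup R')\ge H(\alpha)+\ip{\nabla H(\alpha)}{y}.
\end{equation}
Indeed, a draw $X$ with marginals $x$ satisfies $\Ex h(U\cup X)=h(U)+\sum_ex_eh(e\mid U)\ge\Ex h(U\cup R_x)$ for every $U$. Replacing the draws of $R$ one at a time turns $R$ into $R_\alpha$.

\paragraph{Adaptive policy and problem formulation.} A policy $\pi$ probes each item at most once, in an adaptive order. After each probe it decides irrevocably whether to select the realized pair. Let $G(\pi)$ be the selected set and $f(\pi)=\Ex h(G(\pi))$. The policy is \emph{feasible} if $c(G(\pi))\le1$ always. Let $\pi^*$ be an optimal feasible policy, which can be taken deterministic, and assume $\OPT=f(\pi^*)>0$. The \emph{gain} of a selected pair is its marginal utility with respect to the pairs selected before it. We use three simple facts.
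\begin{itemize}
\item[(F1)] Every subset of $G(\pi)$ has utility at least the sum of its gains.
\item[(F2)] After any history, the expected further gain of a feasible policy is at most $\OPT$, because the continuation is itself a feasible policy.
\item[(F3)] $\mu:=\max\{p_eh(e):c_e\le1\}$ is at most $\OPT$.
\end{itemize}
Throughout, $\epsilon$ is a sufficiently small power of two and $O(\cdot)$ hides absolute constants. We prove bounds with loss $O(\epsilon)$, which suffices after rescaling $\epsilon$.

\section{Algorithm Design}
Our algorithm, \textsf{SkelProbe}, has two phases. The first is offline: it builds polynomially many candidate policies and estimates their utilities. The second executes the candidate with the best estimate. Set
\[\beta=\epsilon^3,\qquad\sigma=\epsilon\beta/4,\qquad\gamma=\sigma/8.\]

\paragraph{Skeletons.} A \emph{skeleton} is a rooted tree $T$ with $|T|$ nodes. Each inner node $v$ has one \emph{default edge} and any number of \emph{trigger edges} to its children. A trigger edge $u$ carries a probability $q_u>0$ and a cost bound $b_u\in[0,1]$. The sum $q(v)$ of the probabilities leaving $v$ is at most $1$. An inner node is either \emph{named}, and carries an item $i_v$, or \emph{pooled}, and carries an \emph{allowance} $a_v\in[0,1]$. Put $a_v=0$ at named nodes. A named node probes its own item. A pooled node probes a random batch of the items that are not named in $T$.

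A \emph{path} $\ell$ always runs from the root to a leaf. On every path we require that no item is named twice, and that the values $q(v)$ of the pooled nodes left by a trigger edge sum to at most $\gamma$. Let $P(\ell)$ be the probability of $\ell$ when default edges have probability $1-q(v)$. Let $\cost(\ell)=\sum_{v\in\ell}a_v+\sum_{u\in\ell}b_u$. A path is \emph{solitary} if it has at most one trigger edge and all its allowances are zero.

\paragraph{Fractional solutions.} The variable $z_{vi}$ is the probability of probing $i$ at $v$. The variable $x_{ve}$ is the probability of selecting $e$ against the allowance of $v$. The variable $y_{ue}$ is the probability that $e$ is the pair that fires $u$, given that $u$ is taken. At a named node we fix $z_{vi}=\mathbf 1[i=i_v]$. At a pooled node we fix $z_{vi}=0$ for every item named in $T$. We also fix $x_{ve}=0$ if $a_v=0$ or $c_e>\gamma^3$, and $y_{ue}=0$ if $c_e>b_u$.
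\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Polytope $Q(T)$:} all $\xi=(x,y,z)\ge0$ with the fixed values above and
\begin{align}
x_{ve}+\textstyle\sum_{u\text{ leaving }v}q_uy_{ue}&\le p_ez_{vi}&&\forall v,\ i,\ e\in E_i\tag{Q1}\\
\textstyle\sum_{v\in\ell}z_{vi}&\le1&&\forall\ell,\ i\tag{Q2}\\
\textstyle\sum_ec_ex_{ve}\le a_v,\qquad\sum_ey_{ue}&\le1&&\forall v,\ u\tag{Q3}\\
\textstyle\sum_{e\in E_i}y_{ue}&\le\gamma/|T|^2&&\forall u,\ i\text{ not named in }T\tag{Q4}
\end{align}
\end{minipage}}
\end{center}
For a path $\ell$, write $\xi^\ell=\sum_{v\in\ell}x_v+\sum_{u\in\ell}y_u\in\mathbb R_+^E$. A \emph{weight field} assigns a vector $w^\ell(\xi)\in\mathbb R_+^E$ to each $\xi$ and $\ell$. It must have an efficiently sampled unbiased estimate whose coordinate $e$ lies in $[0,2h(e)]$. Algorithm~\ref{alg:grad} finds a point that is nearly optimal for its own weights. Algorithm~\ref{alg:tree} turns a point into a policy. It takes a set $M$ of \emph{muted} trigger edges, which it follows without selecting the pair that fires them.

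\begin{algorithm}[ht]
\caption{Gradient ascent for a skeleton $T$ and a weight field $w$}\label{alg:grad}
\begin{algorithmic}[1]
\STATE Use the coordinates $x_{ve}/p_e$, $q_uy_{ue}/p_e$ and $z_{vi}$, in which $Q(T)\subseteq[0,1]^d$.
\STATE Set $K=(2d/\gamma)^2$ and take any $\xi_1\in Q(T)$.
\FOR{$t=1,\dots,K$}
\STATE Sample an estimate $\hat w^\ell$ of $w^\ell(\xi_t)$ for every $\ell$.
\STATE Let $g_t$ be the gradient of $\xi\mapsto\sum_\ell P(\ell)\ip{\hat w^\ell}{\xi^\ell}$.
\STATE Let $\xi_{t+1}$ be the Euclidean projection of $\xi_t+g_t/(2\mu\sqrt K)$ onto $Q(T)$.
\ENDFOR
\RETURN a uniformly random point among $\xi_1,\dots,\xi_K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\pi^{tree}(T,\xi,M)$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE Draw independent uniform $\vartheta_i\in[0,1)$. Put $\bar q_u=q_u(1-\sum_ey_{ue})$. Let $v$ be the root.
\WHILE{$v$ is not a leaf}
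\FOR{each item $i$ with $\vartheta_i-\sum_{v'\text{ above }v}z_{v'i}\in[0,z_{vi})$}
\STATE Probe $i$ and observe its pair $e$.
\STATE Make at most one of the following choices: declare $e$ a \emph{filler}, with probability $x_{ve}/(p_ez_{vi})$, or let $e$ \emph{fire} an edge $u$ leaving $v$, with probability $q_uy_{ue}/(p_ez_{vi})$.
\STATE If $e$ is a filler or fires an edge outside $M$, select it, provided it fits in the budget.
\ENDFOR
\STATE Toss a coin that fires at most one edge leaving $v$, each $u$ with probability $\bar q_u$. At a named node, toss it only if the item fired nothing, rescaled so that the overall probability is still $\bar q_u$.
\STATE If nothing fired, take the default edge. If there was exactly one firing, take that edge. Otherwise stop.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\pi^{cheap}$}\label{alg:cheap}
\begin{algorithmic}[1]
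\STATE Let $Z$ be the set of pairs of cost zero.
\WHILE{$\sum_{e\in Z}p_ec_e<1/2$ and some $e\notin Z$ has $c_e\le\beta$}
\STATE Let $\alpha_e=\epsilon p_e$ on $Z$ and $\alpha_e=0$ elsewhere.
\STATE By sampling, estimate each $\partial_eH(\alpha)$ within $\epsilon h(e)/|E|$.
\STATE Among the pairs $e\notin Z$ with $c_e\le\beta$, add to $Z$ one with the largest estimate per unit cost.
\ENDWHILE
\STATE \emph{Policy:} probe all items and select each realized pair of $Z$ that fits in the budget.
\end{algorithmic}
\end{algorithm}

\paragraph{The candidates.} A pair is a \emph{giant} if its cost lies in $(1-\beta,1]$, and is \emph{costly} if its cost lies in $(\sigma,1-\beta]$. We use the same words for a trigger edge $u$, according to $b_u$. For $j=1,2$, let $M_j$ be the set of costly edges that have exactly $j-1$ costly edges above them. A skeleton is \emph{safe} if each of its paths satisfies one of the following:
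\begin{itemize}
\item it has a giant edge and is solitary;
\item it has no giant edge, and $\cost(\ell)-\sum_{u\in\ell\cap M_j}b_u\le1-5\gamma$ for $j=1,2$.
\end{itemize}
Let $\Gamma$ be the set of giants. The function $\tilde h(U)=h(U\setminus\Gamma)+2\sum_{e\in U\cap\Gamma}h(e)$ is monotone and submodular. Let $\tilde H(\alpha)=\Ex\tilde h(R_\alpha)$. Put $y^{\ell,j}=\sum_{u\in\ell\cap M_j}y_u$, a sum of at most one term, and use the weight field
\begin{equation}\label{eq:field}
w^\ell(\xi)=\nabla\tilde H(\alpha^\ell),\qquad
\alpha^\ell=\begin{cases}0&\text{if $\ell$ has a giant edge,}\\ \xi^\ell-y^{\ell,1}-y^{\ell,2}&\text{otherwise.}\end{cases}
\end{equation}

Call a skeleton \emph{bounded} if it has at most $N$ nodes and its numbers are fractions with denominators at most $N$. Here $N=N(\gamma)$ is the constant of Lemma~\ref{lem:structure}. For every bounded safe skeleton, \textsf{SkelProbe} computes $\xi$ by Algorithm~\ref{alg:grad} and lists $\pi^{tree}(T,\xi,M_1)$ and $\pi^{tree}(T,\xi,M_2)$ as candidates. The last candidate is $\pi^{cheap}$ (Algorithm~\ref{alg:cheap}). Our main result is the following.

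\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, \textsf{SkelProbe}, run with a suitable accuracy, takes polynomial time, never exceeds the budget, and has expected utility at least $(2/5-\epsilon)f(\pi^*)$. If no cost exceeds $(1-\epsilon)B$, its expected utility is at least $(1/2-\epsilon)f(\pi^*)$.
\end{theorem}

The proof rests on six lemmas. The first, which is the main step, shows that every adaptive policy is captured by a fractional point on a bounded skeleton.

\begin{lemma}\label{lem:structure}
There is a computable $N(\gamma)$ with the following property. For every instance and every feasible deterministic policy $\pi$, there are a bounded skeleton $T$ and a point $\xi^*\in Q(T)$ such that:
\begin{itemize}
\item[(a)] For every family of vectors $\alpha^\ell\in\mathbb R_+^E$,
\[\sum_\ell P(\ell)\bigl[H(\alpha^\ell)+\ip{\nabla H(\alpha^\ell)}{\xi^{*\ell}}\bigr]\ge f(\pi)-O(\gamma)\OPT.\]
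\item[(b)] Every path $\ell$ has a \emph{witness}: a set $U$ of pairs selected together in some run of $\pi$, with $\cost(\ell)\le c(U)+\gamma$. It consists of one pair $e_u$ for each trigger edge $u\in\ell$, with $c_{e_u}\le b_u\le\gamma\lceil c_{e_u}/\gamma\rceil$, and of further pairs of cost at most $\gamma$. Moreover, $|U|\ge2$ unless $\ell$ is solitary.
\end{itemize}
\end{lemma}

\begin{proof}
Scale $h$ so that $\OPT=1$. We will \emph{discard} selected pairs of total expected gain $O(\gamma)$ and build $\xi^*$ from the rest. Discarding is only bookkeeping and does not change the decisions of $\pi$.

\step{Step 1: constants.} We use powers of two $\gamma^3\ge\delta>\eta>\zeta\ge\delta'$. Given $\delta$, put $k=1/(\gamma\delta)+2$ and $L=2+\lceil\ln(k/\gamma)\rceil$. We require $\eta\le\gamma/(kL)$. We require $\zeta$ to be so small, in terms of $\gamma,\delta,\eta$, that the bounds marked $(*)$ below hold.

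For a given $\delta$, start from the largest allowed $\eta$ and iterate the map $\eta\mapsto\zeta$ a total of $1/\gamma$ times. This gives $1/\gamma$ disjoint options for the interval $(\zeta,\eta]$. Let $\delta'$ be the last value reached. Iterating $\delta\mapsto\delta'$ from $\gamma^3$ gives $1/\gamma$ disjoint options for $(\delta',\delta]$. All options depend on $\gamma$ alone.

\step{Step 2: large and small pairs.} The \emph{size} of a selected pair is its cost plus its gain, plus $1$ if it is the first pair selected. The expected total size is at most $3$. Stop $\pi$ once the total size exceeds $1/\gamma$. By Markov's inequality and (F2), this loses at most $3\gamma$.

The \emph{load} of an item is the expected size of the pair selected from it, counting zero if none is selected. Fix an option $(\delta',\delta]$ such that the pairs whose size, or whose item's load, lies in it have expected gain at most $2\gamma$. Discard these pairs. A selected pair is \emph{large} if its size exceeds $\delta$, and \emph{small} if its size is at most $\delta'$. A run has at most $k-1$ large pairs. Let $J$ be the set of items with load above $\delta$, so that $|J|\le3/\delta$. Items with load at most $\delta'$ are \emph{light}.

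\step{Step 3: spines.} Call each probe of $\pi$ a \emph{step}. The \emph{exits} of a step are the pairs that $\pi$ would select there as large pairs. Let $\lambda$ denote their total probability. A \emph{spine} is generated from a history as follows. At each step, draw a \emph{default outcome} conditioned on not being an exit. Continue until $\pi$ stops or a step has $\lambda=1$. Generate a root spine from the empty history. Then, recursively, attach an independent spine to every exit of every step.

Give each spine a clock that starts at $0$. Each step occupies a half-open interval of length $-\ln(1-\lambda)$. It is followed by idle time $1/n$, plus the cost of its default outcome if that is a small pair. A \emph{walk} moves along the root spine. During the interval of a step it leaves through exit $e$ at rate $p_e/\lambda$, and then starts on the attached spine. The walk is distributed as a run of $\pi$, and it visits at most $k$ spines.

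Cut all spines at time $L$, and stop the walk if it gets there. A spine has at most $2$ units of idle time between its steps. So the cut stops an unfinished run with probability at most $k\exp(2-L)\le\gamma$. Given the past at such a stop, the current step would end in an exit $e$ with probability at most $p_e$. It therefore has expected gain at most $1+\delta$, and later steps have expected gain at most $1$ by (F2). Thus the cut loses at most $3\gamma$.

\step{Step 4: lags and blocks.} Consider a step on a visited spine, whether or not the walk reaches that step. If the same item has a step on an earlier visited spine, that step starts after the time at which the walk left the earlier spine. The \emph{lag} of our step is the smallest such time difference, or $\infty$ if there is none. Leaving times have density at most $1$. Hence, for each item $i$,
\begin{equation}\label{eq:lag}
\Pr[\text{some step of $i$ on a visited spine has lag at most }\zeta]\le k\zeta.
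\end{equation}
Fix an option $(\zeta,\eta]$ such that the pairs selected at steps with lag in it have expected gain at most $\gamma$. Discard them. A step is \emph{usable} if its item is in $J$, or if its item is light and its lag is outside $(\zeta,\eta]$.

Partition the clock interval $[0,L)$ of each spine into half-open \emph{blocks}. The nonempty intervals of steps on items of $J$ are the named blocks. The remaining intervals, cut at the multiples of $\eta$, are the pooled blocks. There are at most $m=L/\eta+6/\delta$ blocks. Every step on an item outside $J$ starts in a pooled block. A step is \emph{inside} a block if it starts there and its interval is contained in the block. Discard the small pairs that come from items of $J$ or from steps not inside a block. This loses at most $2km\delta'\le\gamma$ $(*)$.

Suppose the step of item $i$ meets block $v$ for a time $t$. Define its \emph{exposure} to be $X_{vi}=t/\lambda$ if $v$ is pooled, and $X_{vi}=(1-\exp(-t))/\lambda\le1$ if $v$ is named. A step with $\lambda=0$ has exposure $1$ in the block where it starts. A step inside a pooled block has exposure at least $1$ there. The total exposure of any step is at most
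\begin{equation}\label{eq:exposure}
1+4L\lambda,
\end{equation}
because $-\ln(1-\lambda)\le\lambda+\lambda^2$ for $\lambda\le1/2$, and $L/\lambda\le4L\lambda$ otherwise.

\step{Step 5: types and skeletons.} Let $\theta$ be the largest power of two that is at most $\eta/(km)$. We define the \emph{type} of a spine, starting with the deepest spines. The \emph{label} of an exit consists of its cost, rounded up to a multiple of $\theta$, and the type of the attached spine. Let $\Lambda\ge1$ bound the number of labels at the current depth. For a block $v$ and a label $u$, let $r_u$ be the sum of $X_{vi}p_e$ over the exits $e\in E_i$ with label $u$. The type of the spine lists its blocks in order and records the following for each.
\begin{itemize}
\item For every label $u$: the number $q_u$, which is $(1-\theta)r_u$ rounded up to a multiple of $\theta/\Lambda$.
\item For a named block: its item.
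\item For a pooled block: its allowance $a_v$. This is zero if no step inside the block has a small default outcome. Otherwise it is the total cost of these outcomes, rounded up to a positive multiple of $\theta$. The idle times ensure $a_v\le2\eta$.
\end{itemize}
A type unfolds into a tree. Its blocks form a chain of default edges ending in a leaf. Each label with $q_u>0$ is a trigger edge, whose bound $b_u$ is the rounded cost, and which leads to the tree of the attached type. Take one tree for each root type of positive probability. The size of this forest and its denominators are bounded in terms of $\gamma,\delta,\eta$. The largest such bound over all options is $N(\gamma)$. The walk traces a path in the forest.

Put $r(v)=\sum_ur_u$, so that $q(v)\le(1-\theta)r(v)+\theta$. At a pooled node, $r(v)\le\eta$ and $q(v)\le2\eta$. Condition on all spines and on the walk up to its entry into $v$. It then takes edge $u$ with probability at most $r_u$. It takes the default edge with probability $1-r(v)$ if $v$ is named, and $\exp(-r(v))$ if $v$ is pooled.

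Every path $\ell$ is followed with positive probability. Take a walk that follows it. This walk probes every item named on $\ell$, so none is named twice. Also $2k\eta\le\gamma$, so each tree is a skeleton. Let $U$ consist of the exits of this walk and the small outcomes of steps inside the pooled blocks that it passes completely. Then
\[\cost(\ell)\le c(U)+k\theta+km\theta+2k\eta\le c(U)+\gamma.\]
The first selected pair is always large, so all allowances on the root spine are zero. A path with one trigger edge and a positive allowance therefore has a small pair in $U$. This proves (b) for every tree in the forest.

\step{Step 6: the fractional point.} We define node weights $W$ that bound the probabilities of being visited. The root of type $\tau$ has weight $\Pr[\tau]+\gamma/N_0$, where $N_0$ is the number of trees. The weight of a child is that of its parent $v$ multiplied by
\[\frac{q_u}{1-\theta}\ \text{(trigger edge)},\qquad
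\frac{1-q(v)}{1-\theta}\ \text{(named default)},\qquad
\frac{\exp(-q(v))}{1-\theta}\ \text{(pooled default)}.\]
By Step 5, each factor is at least the conditional probability of its edge, \emph{whatever the spines and the past of the walk}. This is what types are for: the rest of the path says almost nothing about what was selected earlier. All weights and all $q_u$ are bounded below by a positive number that depends only on $\gamma,\delta,\eta$. Along a path, the pooled nodes satisfy $\sum q(v)^2\le2\eta(kL+1)\le4\gamma$. Since $\exp(-q)\le(1-q)\exp(q^2)$ for $q\le1/2$, the leaf of $\ell$ has weight
\begin{equation}\label{eq:WP}
W(\ell)\le(1+O(\gamma))\,W(\text{root of }\ell)\,P(\ell).
\end{equation}

Write $\Ex[Y;v]$ for the expectation of $Y$ restricted to the event that $v$ is visited. Let $s(v)$ be the first node of the spine of $v$, and put $\Av_v[Y]=\Ex[Y;s(v)]/W(s(v))$. Then $\Av_v[1]\le1$. Suppose $Y$ is determined by the spines and by the walk up to $s(v)$, and is nonnegative when $s(v)$ is visited. For every descendant $v'$ of $s(v)$,
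\begin{equation}\label{eq:key}
\Ex[Y;v']\le W(v')\,\Av_v[Y].
\end{equation}

A pair $e$ of a light item is \emph{offered} in a pooled block $v$ if its step is usable and inside $v$, and $\pi$ would select $e$ there as a small pair. It is \emph{placed} in $v$ if it is also the default outcome. For $e\in E_i$ and $u$ leaving $v$, define
\begin{align*}
z_{vi}&=\Av_v\bigl[X_{vi}\mathbf 1[\text{the step of $i$ is usable}]\bigr]\qquad(v\text{ pooled},\ i\text{ light}),\\
y_{ue}&=\frac{1-\theta}{q_u}\,\Av_v\bigl[X_{vi}\,p_e\mathbf 1[\text{the step of $i$ is usable and $e$ is an exit with label }u]\bigr],\\
x_{ve}&=\Av_v\bigl[\mathbf 1[e\text{ is placed in }v]\bigr],\qquad
\bar x_{ve}=\Av_v\Bigl[\frac{p_e}{1-\lambda}\mathbf 1[e\text{ is offered in }v]\Bigr].
\end{align*}
The other variables take their fixed values, or zero if they have none.

\step{Step 7: the constraints.} (Q3) follows from the definitions of $a_v$ and $q_u$.

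\emph{(Q4).} Let $i$ be light. Let $\lambda_i$ be the value of $\lambda$ at its step on the spine of $v$, or $0$ if no such step starts before time $L$. Given the spines and a visit to $s(v)$, the uncut walk leaves at this step with probability at least $\exp(-L)\lambda_i$. On the other hand, $\pi$ selects a large pair of $i$ with probability at most $\delta'/\delta$. Hence
\begin{equation}\label{eq:lambda}
\Av_v[\lambda_i]\le\frac{\exp(L)\,\delta'}{\delta\,W(s(v))}.
\end{equation}
By \eqref{eq:exposure}, $\sum_{e\in E_i}y_{ue}\le5L\Av_v[\lambda_i]/q_u\le\gamma/|T|^2$ $(*)$. All other items not named in the tree have $y=0$.

\emph{(Q2).} Fix a light item $i$ and a path $\ell$ whose spines begin at $s_1,s_2,\dots$. Let $Y_j$ indicate that the step of $i$ on the $j$th spine has lag above $\eta$ and starts in a block of $\ell$. We claim that $Y_1+\dots+Y_j\le1$ whenever $s_j$ is visited. Suppose $Y_{j'}=1$ and $i$ has a step on a later visited spine. On spine $j'$, the step of $i$ starts after the leaving time, but not after the block in which the walk left. So it starts in that block, which is pooled and has length at most $\eta$. The later step therefore has lag at most $\eta$, which proves the claim.

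Put $V_j=1-Y_1-\dots-Y_{j-1}$. By the claim and \eqref{eq:key}, $\Av_{s_{j+1}}[V_{j+1}]\le\Av_{s_j}[V_{j+1}]$. Since $\Av_{s_j}[Y_j]=\Av_{s_j}[V_j]-\Av_{s_j}[V_{j+1}]$, telescoping gives $\sum_j\Av_{s_j}[Y_j]\le1$. Now \eqref{eq:lag}, \eqref{eq:exposure} and \eqref{eq:lambda} give
\[\sum_{v\in\ell}z_{vi}\le\sum_j\Av_{s_j}\bigl[Y_j+\mathbf 1[\text{the step of $i$ has lag}\le\zeta]+4L\lambda_i\bigr]\le1+\gamma.\qquad(*)\]

\emph{(Q1).} At named nodes this holds because $X_{vi}\le1$. A step inside a pooled block has $1/(1-\lambda)\le\exp(\eta)X_{vi}$, and a pair is never both offered and an exit. So at pooled nodes
\[\bar x_{ve}+\sum_uq_uy_{ue}\le\exp(\eta)\,p_ez_{vi}.\]
It remains to compare $x$ with $\bar x$. They differ because the type of a spine depends on its default outcomes.

Let $v$ be the $b$th block of a $j$th spine, and let $S=\{e:x_{ve}>(1+\gamma)\bar x_{ve}\}$. Consider the $b$th block of the $j$th visited spine, without conditioning on any type. Let $\nu$ count the pairs of $S$ placed in it, and let $\bar\nu$ be the sum of $p_e/(1-\lambda)$ over the pairs of $S$ offered in it. Both are zero if the block does not exist. Reveal the earlier visited spines with their exits and leaving times, and then the default outcomes of this spine in order. Whether a pair is offered in the $b$th block is known before its step is drawn. A Bernoulli variable $I$ with mean $t$ has $\Ex(1+\gamma)^I\le\exp(\gamma t)$, so $\Ex[(1+\gamma)^\nu\exp(-\gamma\bar\nu)]\le1$. Moreover,
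\[\nu-(1+\gamma)\bar\nu\le\frac{1+\gamma}{\gamma}\bigl(\nu\ln(1+\gamma)-\gamma\bar\nu\bigr)\le\frac2\gamma(1+\gamma)^\nu\exp(-\gamma\bar\nu).\]
Therefore
\[W(s(v))\sum_{e\in S}\bigl(x_{ve}-(1+\gamma)\bar x_{ve}\bigr)=\Ex[\nu-(1+\gamma)\bar\nu;s(v)]\le2/\gamma.\]
Put $x'_{ve}=\min\{x_{ve},(1+\gamma)\bar x_{ve}\}$, and discard each pair $e$ placed in $v$ independently with probability $1-x'_{ve}/x_{ve}$. In expectation this removes at most $2/\gamma$ small pairs per node of the forest. Their total expected gain is at most $\gamma$ $(*)$.

Let $\kappa=(1+\gamma)^2\exp(\eta)$. Divide $x'$ and $y$ by $\kappa$, and divide $z$ by $1+\gamma$ at pooled nodes. This gives a point $\xi^*\in Q(T)$ for every tree $T$ of the forest.

\step{Step 8: the value.} Let $O$ be the set of pairs selected by the walk and not discarded. By (F1), $\Ex h(O)\ge f(\pi)-O(\gamma)$. The walk follows $\ell$ with probability at most $W(\ell)$. By \eqref{eq:key}, it follows $\ell$ and keeps $e$ as a small pair of $v$ with probability at most $W(\ell)x'_{ve}$. It follows $\ell$ and keeps $e$ as the exit on edge $u$ with probability at most $W(\ell)y_{ue}$. To see this, multiply the edge factors along $\ell$ as in \eqref{eq:key}, but replace the factor of $u$ by the bound $X_{vi}p_e$ for this particular exit. Thus $\Pr[\ell,\ e\in O]\le\kappa W(\ell)\xi^{*\ell}_e$.

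When the walk follows $\ell$, apply $h(O)\le h(R)+\sum_{e\in O}h(e\mid R)$ with an independent $R=R_{\alpha^\ell}$. Summing over the paths of the forest gives
\[\Ex h(O)\le\kappa\sum_\ell W(\ell)\bigl[H(\alpha^\ell)+\ip{\nabla H(\alpha^\ell)}{\xi^{*\ell}}\bigr].\]
Apply \eqref{eq:WP}, and take the infimum over the vectors $\alpha^\ell$ separately in each tree. The root weights sum to $1+\gamma$, so some tree satisfies (a).
\end{proof}

The next lemma lets the algorithm compete with the unknown point $\xi^*$.

\begin{lemma}\label{lem:grad}
For every $\xi^*\in Q(T)$, the output $\xi$ of Algorithm~\ref{alg:grad} satisfies
\[\Ex\sum_\ell P(\ell)\ip{w^\ell(\xi)}{\xi^{*\ell}-\xi^\ell}\le\gamma\,\OPT.\]
\end{lemma}
\begin{proof}
We use the regret bound of \citet{zinkevich} in its fixed-step form. On a convex set of diameter at most $\Delta$, for any vectors $g_t$ of norm at most $C$, projected gradient ascent with step $\Delta/(C\sqrt K)$ satisfies $\sum_{t\le K}\ip{g_t}{\xi^*-\xi_t}\le\Delta C\sqrt K$. Since $\sum_{\ell\ni u}P(\ell)\le q_u$, every free coordinate of $g_t$ lies in $[0,2\mu]$. Take $\Delta=\sqrt d$ and $C=2\mu\sqrt d$. The average regret is then at most $\gamma\mu$. Take expectations and use (F3).
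\end{proof}

To analyze the policies, we need to know that a rare budget overflow carries little utility, even if some pairs are very valuable.

\begin{lemma}\label{lem:tail}
Let $\rho\le1/2$. Let $R$ be the union of a fixed set $U$ and independent draws $R_1,\dots,R_n$, with $c(R_i)\le\rho^3$ and $\sum_i\Ex c(R_i)\le4$. Let $\mathcal B$ be the event that $\sum_ic(R_i)$ exceeds its mean by more than $\rho$. Then $\Ex[h(R)\mathbf 1_{\mathcal B}]\le76\rho\,\Ex h(R)$.
\end{lemma}
\begin{proof}
The variables $\Delta_i=c(R_i)-\Ex c(R_i)$ have total variance at most $4\rho^3$. Write $h(R)=h(U)+\sum_ig_i$, where $g_i=h(R_i\mid U\cup R_1\cup\dots\cup R_{i-1})$. By Chebyshev's inequality, $h(U)$ contributes at most $4\rho h(U)$.

Let $\tau$ be the first index with $\Delta_1+\dots+\Delta_\tau>\rho/3$, or $\infty$ if there is none. Kolmogorov's inequality gives $\Pr[\tau<\infty]\le36\rho$. Given $\tau$, the terms with $i>\tau$ have expected sum at most $\Ex h(R)$. If $\mathcal B$ occurs and $i\le\tau$, then $\sum_{j>i}\Delta_j>\rho/3$. This last event is independent of $g_i$ and has probability at most $36\rho$. Adding the three contributions proves the lemma.
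\end{proof}

We can now bound the utility of $\pi^{tree}$. For a path $\ell$, let $I_\ell$ be the union of the following independent draws. For each trigger edge $u\in\ell\setminus M$ there is one with marginals $y_u$. For each item $i$ there is a filler draw with marginals $(\sum_{v\in\ell}x_{ve})_{e\in E_i}$.

\begin{lemma}\label{lem:round}
Run $\pi^{tree}(T,\xi,M)$ with a budget $B'\in[1,2]$. Suppose every path is solitary or satisfies $\cost(\ell)-\sum_{u\in\ell\cap M}b_u\le B'-5\gamma$. Then
\[f(\pi^{tree})\ge(1-O(\gamma))\sum_\ell P(\ell)\,\Ex h(I_\ell).\]
\end{lemma}
\begin{proof}
By (Q1) and (Q2), the policy is well defined and probes no item twice. Fix $\ell$. For every trigger edge $u\in\ell$, muted or not, draw $e_u$ independently from $y_u$. An empty draw stands for the coin. Consider an outcome $\mathbf e=(e_u)$ whose pairs come from distinct items.

Imagine processing all nodes of $\ell$. The unnamed items, the coins of pooled nodes, and the named nodes then behave independently. Let $\mathcal F$ be the event that each $e_u$ fires $u$ and nothing else fires. On $\mathcal F$ the policy follows $\ell$, and these events are disjoint for different $(\ell,\mathbf e)$.

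Let $t_i$ be the probability that the unnamed item $i$ fires at some node of $\ell$. By (Q4), $t_i\le\gamma/|T|$. Let $\bar q(v)$ be the sum of $\bar q_u$ over the edges leaving $v$. With $v$ ranging over the pooled nodes of $\ell$, we have $\sum_it_i=\sum_v(q(v)-\bar q(v))\le|T|$. Using $1-t\ge\exp(-t-t^2)$,
\[\prod_i(1-t_i)\prod_v(1-\bar q(v))\ge\exp(-\gamma)\prod_v\exp(\bar q(v)-q(v))(1-\bar q(v))\ge\exp(-\gamma)\prod_v(1-q(v)).\]
The pooled nodes left by a trigger edge contribute a factor of at least $1-\gamma$ to the last product. Each prescribed firing has probability $q_u\Pr[e_u]$, and a named node is silent with probability $1-q(v)$. Hence
\[\Pr[\mathcal F]\ge(1-2\gamma)P(\ell)\Pr[\mathbf e].\]

Given $\mathcal F$, the fillers of the unnamed items outside $\mathbf e$ are independent draws with marginals $\sum_{v\in\ell}x_{ve}/(1-t_i)$. A solitary path has no fillers, and its one pair fits. On any other path, the fillers have expected cost at most $\sum_{v\in\ell}a_v+4\gamma$. So everything fits unless their cost exceeds its mean by more than $\gamma$. By Lemma~\ref{lem:tail}, that event carries an $O(\gamma)$ fraction of the utility. By monotonicity, $\ell$ therefore contributes at least
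\[(1-O(\gamma))P(\ell)\,\Ex\bigl[h(I'_\ell)\,\mathbf 1[\text{the items of $\mathbf e$ are distinct}]\bigr],\]
where $I'_\ell$ is $I_\ell$ without the filler draws of the items in $\mathbf e$.

Two corrections remain. First, list the fillers of $I_\ell$ before its other pairs. Their gains are then independent of $\mathbf e$, and an unnamed item appears in $\mathbf e$ with probability at most $\gamma$. So $\Ex h(I'_\ell)\ge(1-\gamma)\Ex h(I_\ell)$.

Second, for two edges $u\ne u'$ we have $h(I_\ell)\le h(I_\ell^{-u})+h(I_\ell^{-u'})$, where $I_\ell^{-u}$ omits the draw of $u$. Given all other draws, $e_u$ shares its item with $e_{u'}$ with probability at most $\gamma/|T|^2$. This follows from (Q4) and the fact that no item is named twice on $\ell$. Summing over unordered pairs of edges, the outcomes with a repeated item contribute at most $\gamma\Ex h(I_\ell)$.
\end{proof}

Let $\ALG$ be the expected utility of the best candidate, where the expectation includes the randomness of the first phase. The tree policies recover half of the ordinary utility and all of the utility of giants, provided that giants are selected alone.

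\begin{lemma}\label{lem:half}
Let $\pi$ be a feasible deterministic policy that never selects a giant together with another pair. Then $2\ALG\ge\Ex\tilde h(G(\pi))-O(\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Group the selected pairs of cost at most $\sigma$ into consecutive \emph{chunks}, closing a chunk once its cost reaches $\sigma$. Each chunk costs less than $2\sigma$. For some $j\le1/\epsilon$, the $j$th chunk has expected gain at most $\epsilon\OPT$. Let $\pi'$ simulate $\pi$ but omit this chunk. If the chunk is closed in a run, $\pi'$ spends at most $1-\sigma$. Otherwise all chunks together cost less than $2\sigma/\epsilon=\beta/2$. In both cases, a subset of $G(\pi')$ with no giant and at most one costly pair costs at most $1-\sigma$.

Apply Lemma~\ref{lem:structure} to $\pi'$ and the utility $\tilde h$, whose optimum is at most $3\OPT$. We check that the skeleton $T$ is safe.
\begin{itemize}
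\item If a path has a giant edge, its witness contains a giant, because $1-\beta$ is a multiple of $\gamma$. The witness is then a single pair, so the path is solitary.
\item If it has no giant edge and at most one costly edge, its witness costs at most $1-\sigma$. So the path costs at most $1-\sigma+\gamma$.
\item Otherwise it contains an edge of $M_1$ and an edge of $M_2$. Removing either leaves cost at most $1+\gamma-\sigma$.
\end{itemize}
Since $\sigma=8\gamma$, the skeleton is safe.

Let $\xi$ be the point computed for $T$, and let $\alpha^\ell$ be as in \eqref{eq:field}. Lemmas~\ref{lem:structure}(a) and~\ref{lem:grad} give
\begin{equation}\label{eq:half}
\Ex\tilde h(G(\pi))-O(\epsilon)\OPT\le\Ex\sum_\ell P(\ell)\bigl[\tilde H(\alpha^\ell)+\ip{\nabla\tilde H(\alpha^\ell)}{\xi^\ell}\bigr].
\end{equation}
Let $I^j_\ell$ be the set $I_\ell$ for $M=M_j$. If $\ell$ has a giant edge $u$, the bracket is at most $2\sum_ey_{ue}h(e)=\Ex h(I^1_\ell)+\Ex h(I^2_\ell)$. Otherwise $\xi^\ell$ vanishes on $\Gamma$, so we may replace $\tilde H$ by $H$. By \eqref{eq:concave} and \eqref{eq:poisson}, the bracket is then at most
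\[\sum_{j=1,2}\bigl[H(\alpha^\ell)+\ip{\nabla H(\alpha^\ell)}{y^{\ell,j}}\bigr]\le\Ex h(I^2_\ell)+\Ex h(I^1_\ell).\]
Substitute these bounds into \eqref{eq:half} and apply Lemma~\ref{lem:round} to both candidates.
\end{proof}

The remaining candidate recovers almost the full utility of any very cheap set.

\begin{lemma}\label{lem:cheap}
Let $C\subseteq\Phi$ be a random set with $c(C)\le\beta$ always. Then $\ALG\ge(1-O(\epsilon))\Ex h(C)-O(\epsilon)\OPT$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, polynomially many samples make all estimates in Algorithm~\ref{alg:cheap} accurate with probability $1-\epsilon$. Condition on this. Let $Z$ be the final set, $\alpha$ its vector, and $F=Z\cap\Phi$. Let $R=R_\alpha$ be independent of $\Phi$ and $C$. Then
\[\Ex h(R\mid F)\le\epsilon\sum_i\sum_{e\in Z\cap E_i}p_e\,\Ex h\bigl(e\mid F\cap(E_1\cup\dots\cup E_{i-1})\bigr)=\epsilon\,\Ex h(F).\]
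Hence $H(\alpha)\le\Ex h(F\cup R)\le(1+\epsilon)\Ex h(F)$.

If $Z$ contains every pair of cost at most $\beta$, then $C\subseteq F$. Otherwise, let $\tau$ be the smallest estimate per unit cost among the added pairs. Adding $e$ raised $H$ by $1-\exp(-\epsilon p_e)\ge\epsilon p_e/2$ times the current value of $\partial_eH$. Since $\sum_{e\in Z}p_ec_e\ge1/2$, summing gives $H(\alpha)\ge\frac\epsilon2(\tau/2-\epsilon\mu)$. Every $e\notin Z$ with $c_e\le\beta$ has $\partial_eH(\alpha)\le\tau c_e+\epsilon h(e)/|E|$. As $\Pr[e\in C]\le p_e$,
\begin{align*}
\Ex h(C)&\le\Ex h(F\cup R)+\Ex\sum_{e\in C\setminus Z}\partial_eH(\alpha)\\
&\le(1+\epsilon)\Ex h(F)+\beta\tau+\epsilon\mu\le(1+O(\epsilon))\Ex h(F)+2\epsilon\mu.
\end{align*}
Finally, $\Ex c(F)\le1/2+\beta$. So Lemma~\ref{lem:tail} with $\rho=\epsilon$ gives $f(\pi^{cheap})\ge(1-O(\epsilon))\Ex h(F)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} Let $G^*=G(\pi^*)$ and $g=\Ex h(G^*\cap\Gamma)$. Note that $G^*$ contains at most one giant. Apply Lemma~\ref{lem:half} to the policy that simulates $\pi^*$ but omits giants:
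\begin{equation}\label{eq:A}
2\ALG\ge\OPT-g-O(\epsilon)\OPT.
\end{equation}
If no cost exceeds $1-\epsilon$, then $g=0$, and we obtain the ratio $1/2-O(\epsilon)$.

In general, let $C$ consist of the longest initial segment of $G^*$ of cost at most $\beta$, together with all pairs selected after a giant. If $G^*$ contains a giant, its other pairs cost less than $\beta$ in total, so $C=G^*\setminus\Gamma$. Thus $c(C)\le\beta$ always. Let $D=G^*\setminus(C\cup\Gamma)$. Membership in $C$ is known when a pair is selected, so a feasible policy can select exactly $G^*\setminus C$. That policy selects giants alone. Lemmas~\ref{lem:half} and~\ref{lem:cheap} give
\begin{equation}\label{eq:B}
2\ALG\ge2g+\Ex h(D)-O(\epsilon)\OPT,\qquad\ALG\ge\Ex h(C)-O(\epsilon)\OPT.
\end{equation}
By subadditivity, $g+\Ex h(D)+\Ex h(C)\ge\OPT$. Adding the three inequalities in \eqref{eq:A} and \eqref{eq:B} yields $5\ALG\ge(2-O(\epsilon))\OPT$.

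Every candidate is feasible by construction. For fixed $\epsilon$ there are polynomially many bounded skeletons, and each is processed in polynomial time. To estimate the utility of a candidate, simulate it and add up, over its probes, the expected gain of each probe given the past. This sum is computable and unbiased, and it lies in $[0,|E|\mu]$. So polynomially many simulations estimate all candidates within $\epsilon\mu$, with probability $1-\epsilon$. Choosing the best estimate loses only $O(\epsilon)\OPT$. \hfill$\square$

\section{Extension to a Relaxed Budget: The Optimal Ratio $1-1/\eu$}\label{sec:relaxed}
With slightly more budget, no edge has to be muted and giants need no special care. A different weight field then gives the optimal ratio.

\begin{theorem}\label{thm:relaxed}
For every fixed $\epsilon>0$, a randomized polynomial-time algorithm computes a policy that never spends more than $(1+\epsilon)B$ and has expected utility at least $(1-1/\eu-\epsilon)f(\pi^*)$. Here $\pi^*$ is optimal for the budget $B$.
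\end{theorem}
\begin{proof}
Enumerate the bounded skeletons whose paths all cost at most $1+\gamma$. For each one, run Algorithm~\ref{alg:grad} with
\[w^\ell(\xi)=\int_0^1\exp(t-1)\,\nabla H(t\xi^\ell)\,dt,\]
which we sample by drawing $t$ uniformly. The candidate is $\pi^{tree}(T,\xi,\emptyset)$ with budget $1+6\gamma$. Choose the best candidate as before.

Apply Lemma~\ref{lem:structure} to $\pi^*$. By part (b), its skeleton is enumerated. Use part (a) with $\alpha^\ell=t\xi^\ell$, multiply by $\exp(t-1)$, and integrate over $t$. Together with Lemma~\ref{lem:grad}, this gives
\begin{align*}
(1-1/\eu-O(\gamma))\OPT
&\le\Ex\sum_\ell P(\ell)\int_0^1\exp(t-1)\bigl[H(t\xi^\ell)+\ip{\nabla H(t\xi^\ell)}{\xi^\ell}\bigr]dt\\
&=\Ex\sum_\ell P(\ell)H(\xi^\ell).
\end{align*}
The equality holds because the integrand is the derivative of $\exp(t-1)H(t\xi^\ell)$. By \eqref{eq:poisson}, $H(\xi^\ell)\le\Ex h(I_\ell)$. Lemma~\ref{lem:round} completes the proof.
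\end{proof}

The constant $1-1/\eu$ cannot be improved. With one state per item and unit costs, our problem is monotone submodular maximization under a cardinality constraint $B$. There, no constant ratio above $1-1/\eu$ is possible with polynomially many value queries, even with randomization \citep{nw,vondrak}. A solution with at most $(1+\epsilon)B$ items can be subsampled to at most $B$ items while keeping a $1/(1+\epsilon)$ fraction of its utility in expectation. So with the relaxed budget no ratio above $(1+\epsilon)(1-1/\eu)$ is possible.

Theorem~\ref{thm:relaxed} also gives the optimal ratio without any overspending, for most values of the budget.

\begin{corollary}
Fix $\epsilon>0$, and consider any instance whose costs are at most $B_0$. For all $B\in[B_0,2B_0]$ outside a set of measure $O(\epsilon)B_0$, one can compute in polynomial time a policy that spends at most $B$ and has ratio $1-1/\eu-O(\epsilon)$.
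\end{corollary}
\begin{proof}
Let $\OPT(B)$ be the optimum for budget $B$. A run of cost at most $2B_0$ splits into its longest prefix of cost at most $B_0$, the next pair, and the rest. Each part can be selected by a policy with budget $B_0$, so $\OPT(2B_0)\le3\OPT(B_0)$. Hence $\OPT$ grows by a factor above $1+\epsilon$ across only $O(1/\epsilon)$ cells of the grid $B_0(1+\epsilon^2)^j$ in $[B_0,2B_0]$. Exclude these cells, their successors, and the first and last cells. Every remaining $B$ satisfies $\OPT(B)\le(1+\epsilon)^2\OPT(B/(1+\epsilon^2))$. Apply Theorem~\ref{thm:relaxed} with budget $B/(1+\epsilon^2)$ and accuracy $\epsilon^2$.
\end{proof}

\section{Conclusion}
We improved the approximation ratio for stochastic submodular probing with state-dependent costs and rejections from $(1-1/\eu)/16$ to $2/5-\epsilon$. With an arbitrarily small relaxation of the budget, the best achievable ratio tends to $1-1/\eu$. For the exact budget, the best ratio lies between $2/5$ and $1-1/\eu$, and determining it remains open.

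\end{document}
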